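# Near-Optimal Regret at Every Horizon for Average-Reward MDPs with Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained average-reward Markov decision processes (CAMDPs) learned along a single trajectory, with no simulator, resets or mixing assumption. The MDP has $S$ states, $A$ actions and diameter $D$, and the number of constraints is arbitrary. Let $H\le 2D$ bound the optimal bias spans of the normalized Lagrangian rewards. We give an algorithm whose regret and cumulative constraint violation after $T$ steps are both $\widetilde O(\sqrt{HSAT}+DSA)$. The bound does not depend on the number of constraints. The algorithm solves polynomially many convex programs and needs neither a Slater condition nor knowledge of $H$ or $D$. The result extends to any Lipschitz convex objective and any convex constraint on the state–action frequencies. With a matching lower bound, it shows that the minimax rate is $\widetilde\Theta(\min\{T,\sqrt{DSAT}\})$ at every horizon. Strict feasibility multiplies the regret by the inverse Slater margin, and this factor is necessary. The main step shows that the queries of an adaptive simulator-based planner can be answered from $\widetilde O(SA)$ trajectory segments, however many queries it makes.

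## 1 Introduction

Many reinforcement learning systems run indefinitely and must keep long-run averages of energy use, delay or risk within limits. Constrained MDPs with the average-reward criterion are the standard model of such tasks (Altman, 1999). The basic statistical question is how much more experience a learner needs because of the constraints.

Wei, Li and Yang (2026) study this question for one constraint and a generative model. They obtain sample complexity $\widetilde O(SA(B+H)/\epsilon^2)$ under relaxed feasibility, with an extra factor $\zeta^{-2}$ under strict feasibility. Here $\zeta$ is the Slater margin, and $H$ and $B$ bound the bias spans and transient times of all deterministic policies. Their analysis also assumes a variance condition for every such policy.

A continuing system usually has no simulator. It learns from the same trajectory on which it is judged, and it may have a constraint for every user or resource. For one constraint, the best efficient algorithm we know of has regret of order $S^2A\sqrt T$, times span and Slater factors (Yu, Bae and Lee, 2026). The lower bound is only $\sqrt{DSAT}$. Even without constraints, the published minimax bounds we know of have an additive term at least quadratic in $S$.

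Many constraints create a further difficulty. The relevant value function depends on a Lagrange multiplier that is high-dimensional and chosen from the data. Estimating all such value functions amounts to estimating the whole kernel, which has $S^2A$ entries. We show that this cost can be avoided at every horizon.

**Contributions.**

- **Relaxed feasibility.** Regret and violation $\widetilde O(\sqrt{HSAT}+DSA)$ are attainable for any number of constraints, without prior knowledge. For a general convex program over state–action frequencies, the error is $\widetilde O(\sqrt{DSAT})$ for every $T$ (Theorem 5).
- **Strict feasibility.** Given upper bounds on $H$ and $D$, zero violation costs a factor $O(1/\zeta)$ in regret (Theorem 7). A single lower bound matches both regimes (Theorem 8).
- **Two tools.** A pricing scheme answers a planner's queries using $\widetilde O(SA)$ restarts in total (Theorem 3). A concentration theorem allows the same data to be reused across adaptively chosen planning problems in an MDP with cycles (Theorem 2).

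### 1.1 Related Work

With a generative model, Vaswani, Yang and Szepesvári (2022) determine the rates for discounted MDPs with one constraint. Wang (2026) learns all convex combinations of $m$ discounted rewards at an extra factor $\min\{S,\log m\}$.

For online weakly communicating CAMDPs, Chen, Jain and Luo (2022) obtain $T^{2/3}$ efficiently and $\sqrt T$ inefficiently. Yu, Baek and Lee (2026) prove strong duality in this setting. Yu, Bae and Lee (2026) give the efficient $\sqrt T$ bound above, using a known Slater constant and known spans. Cheung (2019) obtains a bound of order $D\sqrt{\Gamma SAT}$ for smooth concave objectives, where $\Gamma\le S$ is the largest number of successors. That result is anytime and allows unknown outcome means, which ours does not.

Without constraints, Jaksch, Ortner and Auer (2010) prove the lower bound $\Omega(\sqrt{DSAT})$. Zhang and Ji (2019) and Boone and Zhang (2024) match it for large $T$. Zamir, Zurek and Chen (2026) reduce the additive term to $HS^2A$ for known $H$, and to $H^2S^3A$ otherwise.

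Several ingredients come from earlier work. Our planner is a stochastic primal–dual method, as in Jin and Sidford (2020). It combines the log-barrier (Foster et al., 2016) with the online Newton step (Hazan, Agarwal and Kale, 2007). Its high-probability analysis uses the negative-regret device of Agarwal et al. (2017), Lee et al. (2020) and Zimmert and Lattimore (2022). Theorem 2 combines leave-one-out analysis (Agarwal, Kakade and Yang, 2020; Li et al., 2020) with the union bound over doubling schedules of Zhang et al. (2024). The latter relies on the layers of an episodic MDP. We use random subsampling in place of layers, an idea related to Blanc (2023). Exponential prices come from online routing (Awerbuch, Azar and Plotkin, 1993), and re-solving from revenue management (Jasin and Kumar, 2012). Tarbouriech et al. (2021) separate requesting samples from collecting them.

## 2 Problem Formulation

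Let $\mathcal Z=\mathcal S\times\mathcal A$. For a pair $z=(s,a)$, let $P_z$ be the unknown next-state law. We write $|x|$ for the $\ell_1$ norm. The MDP is communicating with diameter $D\ge1$: every state can be reached from every other in expected time at most $D$. Its set of stationary frequencies is
$$
\Omega=\Big\{\mu\in\Delta(\mathcal Z):\ \sum_a\mu(s,a)=\sum_z\mu(z)P_z(s)\ \text{ for all }s\Big\}.
$$

A CAMDP has a known reward $r$ and known constraint signals $c_1,\dots,c_m$, all in $[0,1]^{\mathcal Z}$. The benchmark is
$$
\rho^*=\max\{\langle r,\mu\rangle:\ \mu\in\Omega,\ \langle c_i,\mu\rangle\ge b_i\text{ for all }i\},
$$
which we assume is feasible. In a communicating MDP this equals the best value of a feasible mixture of deterministic policies. The learner knows $T$ and acts for $T$ steps from an arbitrary state. If $N_T$ is its vector of visit counts, then
$$
\mathrm{Reg}=T\rho^*-\langle r,N_T\rangle,\qquad \mathrm{Viol}=\max_i\big(Tb_i-\langle c_i,N_T\rangle\big).
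$$

**Convex programs.** More generally, the learner is given a closed convex set $\mathcal C\subseteq\Delta(\mathcal Z)$ that meets $\Omega$, and a convex function $f$ on $\Delta(\mathcal Z)$ that is 1-Lipschitz in $\ell_1$. Put $f^*=\min_{\mathcal C\cap\Omega}f$. Errors are measured by
$$
\|x\|_{\mathcal G}=\max_{g\in\mathcal G}\langle g,x\rangle,
$$
where $\mathcal G\subseteq[-1,1]^{\mathcal Z}$ is a given compact convex set containing $0$. This functional is subadditive and at most $|x|$. A CAMDP is the case where $f=-\langle r,\cdot\rangle$, the set $\mathcal C$ is defined by the constraints, and $\mathcal G=\mathrm{conv}\{0,-r,-c_1,\dots,-c_m\}$.

**Drift and span.** For $u:\mathcal S\to\mathbb R$ and a transition from $z=(s,a)$ to $s'\sim P_z$, put
$$
\nabla u=u(s')-u(s),\qquad d_z(u)=\mathbb E\,\nabla u,\qquad v_z(u)=\mathbb E(\nabla u)^2 .
$$
For $x\in\mathbb R_+^{\mathcal Z}$, let $d_x=\sum_z x(z)d_z$ and $v_x=\sum_z x(z)v_z$. Thus $d_\mu=0$ for $\mu\in\Omega$.

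Let $H\ge1$ be the least number such that every $g\in\mathcal G$ has a function $h:\mathcal S\to[0,H]$ with
$$
g(z)+d_z(h)\ge\rho_g:=\min_{\mu\in\Omega}\langle g,\mu\rangle\qquad\text{for all }z. \tag{1}
$$
A shift of the optimal bias function for the cost $g$ satisfies (1). The optimal bias span is at most $D$ for rewards in $[0,1]$ (Bartlett and Tewari, 2009), so $H\le2D$. Only optimal bias functions enter this definition.

We call $x\in\mathbb R_+^{\mathcal Z}$ **$J$-balanced** if $d_x(u)\le v_x(u)+J$ for all $u\in[0,1]^{\mathcal S}$. Applying this to $\alpha u$ and $\alpha(1-u)$ gives
$$
|d_x(u)|\le\alpha\,v_x(u)+J/\alpha\qquad\text{for }0<\alpha\le1. \tag{2}
$$

**Conventions.** Fix $\delta\in(0,1)$ and let $\iota=\lceil c_0\log(2SAT/\delta)\rceil$, where $c_0$ is a large universal constant. The notation $\widetilde O$ hides a fixed power of $\iota$. *Polynomial* means at most $(SAT\iota)^{O(1)}$. *With high probability* means with failure probability at most a polynomial times $e^{-\iota}$, which is below $\delta$ for large $c_0$. In the upper-bound proofs we assume $T\ge8D$, since the results are otherwise trivial. We treat convex programs as solved exactly.

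## 3 Methodology

We first allow the learner to *restart*, that is, to jump to a state of its choice. We design an exploration procedure that needs few restarts, and then implement restarts by navigation.

**The planner.** The planner runs for $n\le T$ rounds. In round $t$ it is shown a function $w_t\in[0,1]^{\mathcal S}$ and chooses $\nu_t\in\mathcal C$. It then queries a pair
$$
z_t\sim\mu_t:=(1-1/T)\,\nu_t+\mathbf 1/(SAT).
$$
The answer is a state whose law, given the past, $w_t$ and $z_t$, is $P_{z_t}$.

**Theorem 1 (Primal–dual guarantee).** *With high probability, the planner of Appendix B satisfies the following.*

*(a) The average $\bar\nu=\frac1n\sum_t\nu_t$ has $f(\bar\nu)\le f^*+1/n$.*

*(b) The vector $x=\sum_t\mu_t$ is $\widetilde O(SA)$-balanced.*

*(c) $\sum_t(d_{z_t}-v_{z_t})(w_t)\le\widetilde O(SA)$.*

Parts (a) and (b) give an optimistic plan that nearly conserves flow. Part (c) lets us steer the planner away from queries that are expensive to answer.

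**Planning on random batches.** Let $\ell_j=\iota2^j$ for *levels* $0\le j\le\log_2(2T)$. For each $z$ and $j$ there are two *model batches*, $(z,j,0)$ and $(z,j,1)$. Each holds $\ell_j$ samples from $P_z$, and all samples are independent.

A *problem* assigns to each pair a price $p(z)\in\mathbb R$ and either a level $j(z)$ or the label *empty*. To *solve* a problem, draw a fresh uniform $\sigma\in\{0,1\}^{\mathcal Z}$. Let $\widehat P_z$ be the empirical law of batch $(z,j(z),\sigma_z)$, with $\widehat P_z=0$ for empty pairs. Then compute the unique solution of
$$
u(s)=\mathrm{clip}_{[0,1]}\max_a\big\{p(s,a)+\gamma\widehat P_{s,a}u\big\},\qquad\gamma=1-1/T. \tag{3}
$$
A *greedy* policy picks a maximizing action in each state. The error at a pair is
$$
\mathrm{err}(z)=\big(|\widehat P_zu-P_zu|-v_z(u)/8\big)_+ .
$$

Equation (3) can be solved with at most $S+1$ linear programs. Fix $u=1$ on a set $U$, initially $\mathcal S$, and solve the optimal stopping problem outside $U$. Remove from $U$ the states where the maximum in (3) is below 1, and repeat. The values only decrease, so the last iterate solves (3).

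**Theorem 2 (Concentration for adaptively chosen problems).** *Fix a family $\mathcal Y$ of sets of problems, each of polynomial size, with $\log|\mathcal Y|\le\widetilde O(SA)$. Suppose an adaptive procedure solves polynomially many problems, all from one member of $\mathcal Y$. The procedure may inspect all batches, and the member may depend on the run. Then with high probability there are $\Gamma_{z,j}\ge0$ such that*
$$
\sum_{z,j}\Gamma_{z,j}\le\widetilde O(SA),\qquad \mathrm{err}(z)\le\Gamma_{z,j(z)}/\ell_{j(z)}
$$
*in every solve and for every nonempty pair $z$.*

An individual batch may be badly overfitted. The theorem bounds the total amount of overfitting.

**Answering the queries.** Each pair and level also has an *answer batch* of $\ell_j$ samples. While the planner consumes the level-$j$ answers of $z$, the learner collects the three batches of level $j+1$. Put
$$
Q=10\iota,\qquad L=32(Q+1)\iota,\qquad\kappa=24\iota L .
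$$
During the current level $j$ of $z$, let $M_z$ count the queries to $z$. Let $K_z$ count its visits by the *scout* runs of Algorithm 1. The price is
$$
p(z)=\begin{cases}+2^{\,1-\iota+\lfloor M_z/2^j\rfloor}&\text{if }K_z<Q\ell_j,\\[2pt]-2^{\,1-\iota+\lfloor K_z/(L\ell_j)\rfloor}&\text{if }K_z\ge Q\ell_j.\end{cases} \tag{4}
$$
The reward for visiting $z$ therefore grows as its answers run out. Once enough visits have been made, it becomes a growing cost.

> **Algorithm 1: Explore$(\mathcal C,f,n)$**
>
> 1. Set $j(z)=M_z=K_z=0$ for all $z$. Fill all level-0 batches, using one restart per sample.
> 2. Until the planner has made $n$ queries, solve the problem with prices (4) and the current levels, and do one of the following.
>    - **If $u(s)=1$ for some $s$,** make two runs. Each restarts at this $s$ and follows the same greedy policy. A run stops when it reaches a state with $u=0$, or when it has played some pair $z$ exactly $\ell_{j(z)}$ times.
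>      - The first run is the *scout*. Its visits are added to the counters $K_z$.
>      - The second run is the *harvest*. Its transitions from $z$ fill, in a fixed order, the three batches of level $j(z)+1$. Surplus samples are discarded.
>    - **Otherwise,** show $w=(2-u)^2/32$ to the planner. Answer its query $z$ with the next unused entry of the current answer batch, and increment $M_z$. If $M_z=\ell_{j(z)}$, complete the next batches by restarts if necessary, increment $j(z)$, and reset $M_z=K_z=0$.
> 3. Return the planner's average $\bar\nu$.

Only scouts affect prices, and only harvests supply data. This keeps the unread answers independent of the functions shown to the planner.

**Theorem 3 (Exploration with few restarts).** *Let $y$ be the visit counts of Algorithm 1. Then $|y|\ge n$, and the following hold with high probability.*

*(a) $\bar\nu\in\mathcal C$ and $f(\bar\nu)\le f^*+1/n$.*

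*(b) There are $\widetilde O(SA)$ restarts, and $|y|\le\kappa n+\widetilde O(SA)$.*

*(c) Some $\widetilde O(SA)$-balanced $q\ge0$ satisfies $|y+q-2\kappa n\bar\nu|\le\widetilde O(SA)$.*

Part (c) says that the steps already taken can be completed to a multiple of $\bar\nu$ by a nearly valid flow.

**Theorem 4 (Navigation).** *There is a procedure, which does not know $D$, that moves the learner to adaptively requested states. With high probability, for all $k$, the first $k$ requests use at most $\widetilde O(D(k+SA))$ of the $T$ steps.*

Theorems 1–4 are proved in Appendices B–E.

## 4 Upper Bound under Relaxed Feasibility

The first call to Algorithm 1 fixes a target. Each later call plans how to approach that target in the time that remains.

> **Algorithm 2: Re-solving**
>
> 1. Set $\bar\nu=\text{Explore}(\mathcal C,f,\lfloor T/(2\kappa)\rfloor)$ and $F(N)=\|N-T\bar\nu\|_{\mathcal G}$.
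> 2. For $k=1,2,\dots$, let $N^k$ be the visit counts so far and $T_k=T-|N^k|$. Call $\text{Explore}(\Delta(\mathcal Z),f_k,\lfloor T_k/(2\kappa)\rfloor)$ with $f_k(\nu)=F(N^k+T_k\nu)/T_k$.
>
> All restarts use Theorem 4. If fewer than $2\kappa$ steps remain before a call, act arbitrarily. Stop at time $T$.

**Theorem 5 (Relaxed feasibility).** *For every $T$, with probability at least $1-\delta$, the counts of Algorithm 2 satisfy*
$$
\|N_T-T\bar\nu\|_{\mathcal G}\le\widetilde O\big(\sqrt{HSAT}+DSA\big)
$$
*for some $\bar\nu\in\mathcal C$ with $f(\bar\nu)\le f^*+4\kappa/T$. In particular:*

*(i) For a CAMDP with any number of constraints, $\max\{\mathrm{Reg},\mathrm{Viol}\}\le\widetilde O(\sqrt{HSAT}+DSA)$.*

*(ii) With $\mathcal G=[-1,1]^{\mathcal Z}$, both $f(N_T/T)-f^*$ and the $\ell_1$ distance from $N_T/T$ to $\mathcal C$ are at most $\widetilde O(\sqrt{DSA/T})$.*

By (i), a trajectory of length $\widetilde O(SAH/\epsilon^2+SAD/\epsilon)$ is itself $\epsilon$-optimal and $\epsilon$-feasible. The span enters the proof only through the next lemma.

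**Lemma 6 (Rounding).** *If $q$ is $J$-balanced, then some $\nu\in\Omega$ satisfies*
$$
\big\||q|\nu-q\big\|_{\mathcal G}\le9\sqrt{HJ|q|}+17HJ .
$$

*Proof.* By the minimax theorem, it suffices to bound $|q|\rho_g-\langle g,q\rangle$ for each $g\in\mathcal G$. Take $h$ from (1) and put $u=h/H$. Then $d_z(u)\ge-2/H$, so
$$
v_z(u)=d_z(u^2)-2u(s)d_z(u)\le d_z(u^2)+4/H .
$$
Apply (2) to $u^2$ with $\alpha=1/8$, and use $v_q(u^2)\le4v_q(u)$. This gives $v_q(u)\le8|q|/H+16J$. By (1) and (2),
$$
|q|\rho_g-\langle g,q\rangle\le Hd_q(u)\le8\alpha|q|+16HJ+HJ/\alpha .
$$
Choose $\alpha=\min\{1,\sqrt{HJ/|q|}\}$. ∎

*Proof of Theorem 5.* Number the first call $0$, with $N^0=0$ and $T_0=T$. A completed call takes at least $\lfloor T_k/(2\kappa)\rfloor\ge T_k/(4\kappa)$ steps, so there are $\widetilde O(1)$ calls. Apply Theorem 3 to each call, conditionally on the past. If the horizon interrupts a call, apply the theorem to its uninterrupted continuation. There are then $\widetilde O(SA)$ restarts in all, so navigation takes $\widetilde O(DSA)$ steps.

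For $k\ge1$, let $\Phi_k=\min_{\nu\in\Omega}F(N^k+T_k\nu)$. Suppose call $k$ is completed and returns $\bar\nu_k$. Let $y,q$ be as in Theorem 3, and let $y'$ count the call's navigation steps. Then $|y+q-T_k\bar\nu_k|\le\widetilde O(SA)$. Since $T_{k+1}=T_k-|y|-|y'|$, we also have $\big||q|-T_{k+1}\big|\le|y'|+\widetilde O(SA)$. With $\nu$ from Lemma 6,
$$
N^{k+1}+T_{k+1}\nu=(N^k+T_k\bar\nu_k)+(|q|\nu-q)+e,\qquad|e|\le2|y'|+\widetilde O(SA).
$$
Therefore
$$
\Phi_{k+1}\le F(N^k+T_k\bar\nu_k)+\widetilde O\big(\sqrt{HSAT}+DSA\big).
$$
The first term is $0$ for $k=0$. For $k\ge1$ it is at most $\Phi_k+4\kappa$, by Theorem 3(a). Hence every $\Phi_k$ is $\widetilde O(\sqrt{HSAT}+DSA)$.

Let $k$ be the first call that is not completed. Either $T_k<2\kappa$, or Theorem 3(b) gives $T_k\le T_k/2+\widetilde O(DSA)$. In both cases $T_k\le\widetilde O(DSA)$. If $k\ge1$, then $F(N_T)\le\Phi_k+2T_k$, and Theorem 3(a) gives the bound on $f(\bar\nu)$. If $k=0$, then $T\le\widetilde O(DSA)$, and any minimizer of $f$ on $\mathcal C\cap\Omega$ serves as $\bar\nu$.

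Part (i) follows because $-r$ and every $-c_i$ lie in $\mathcal G$. For (ii), use $H\le2D$, the trivial bound $|N_T-T\bar\nu|\le2T$, and $\min\{T,DSA\}\le\sqrt{DSAT}$. ∎

## 5 Upper Bound under Strict Feasibility

Let $\zeta=\max_{\mu\in\Omega}\min_i(\langle c_i,\mu\rangle-b_i)\in(0,1]$ be the Slater margin. Let $\mathcal E$ be the bound in Theorem 5(i), evaluated at known upper bounds on $H$ and $D$. The learner need not know $\zeta$.

**Theorem 7 (Strict feasibility).** *Suppose $\mathcal E\le\zeta T$, and run Algorithm 2 with thresholds $b_i+\mathcal E/T$. With probability at least $1-\delta$,*
$$
\mathrm{Viol}\le0,\qquad\mathrm{Reg}\le2\mathcal E/\zeta=\widetilde O\big((\sqrt{HSAT}+DSA)/\zeta\big).
$$

*Proof.* Mix an optimal frequency with a frequency attaining $\zeta$, giving the latter weight $\mathcal E/(\zeta T)$. The mixture meets the tightened thresholds and loses at most $\mathcal E/(\zeta T)$ in reward. The span $H$ does not depend on the thresholds. Apply Theorem 5(i) to the tightened problem. ∎

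The leading term of the required trajectory length is thus $SAH/(\epsilon^2\zeta^2)$, again for any number of constraints.

## 6 Lower Bound for Communicating CAMDPs

The following bound adapts the construction of Jaksch, Ortner and Auer (2010) by adding a safe action that earns no reward. It is proved in Appendix F.

**Theorem 8 (Lower bound).** *There is a universal $c>0$ with the following property. Let $S,A\ge8$, $D\ge6\log_2S$, $T\ge1$ and $0<\zeta\le1/3$. For every algorithm there is a CAMDP with one constraint, at most $S$ states, $A$ actions, diameter at most $D$ and Slater margin $\zeta$ on which*
$$
\mathbb E\,\mathrm{Viol}+2\zeta\,\mathbb E\,\mathrm{Reg}\ge c\min\{\zeta T,\sqrt{DSAT}\}.
$$

Take $\zeta=1/3$ here and $\delta=1/(2T)$ in Theorem 5. The minimax value of $\max\{\mathbb E\,\mathrm{Reg},\mathbb E\,\mathrm{Viol}\}$ is then $\widetilde\Theta(\min\{T,\sqrt{DSAT}\})$ for all $T$.

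An algorithm that is strictly feasible with probability $1-1/T$ has $\mathbb E\,\mathrm{Viol}\le1$. Whenever the right side in Theorem 8 exceeds 2, its expected regret is $\Omega(\min\{T,\sqrt{DSAT}/\zeta\})$. This matches Theorem 7.

## 7 Conclusion

In a communicating MDP, an arbitrary convex program over long-run frequencies can be learned from one trajectory at the minimax rate of a single linear reward, up to logarithmic factors. This includes horizons far too short to estimate the kernel.

The guarantees concern cumulative quantities at a known time $T$ and assume known signals. The logarithmic factors are large and have not been optimized. Appendix E extends the result to weakly communicating MDPs, with additive term $D^2SA$. We do not know whether $D$ can be removed from the additive term when $H$ is known and the constraints are arbitrary.

## Appendix A. Supporting Lemmas

**Lemma 9.** *Let $(Y_t)$ be adapted with $|Y_t|\le1$, and let $\mathbb E_t$ denote conditional expectation before step $t$. With probability at least $1-e^{-\lambda}$, all partial sums satisfy*
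$$
\sum Y_t\le\sum(\mathbb E_tY_t+\mathbb E_tY_t^2)+\lambda .
$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum(Y_t-\mathbb E_tY_t-\mathbb E_tY_t^2)$ is a supermartingale. Apply Ville's inequality. ∎

If $Y_t\in[0,1]$, applying the lemma to $Y_t$ and to $-Y_t/2$ gives, with high probability,
$$
\sum Y_t\le2\sum\mathbb E_tY_t+\iota,\qquad\sum\mathbb E_tY_t\le2\sum Y_t+4\iota. \tag{5}
$$
For a sequence of transitions and predictable functions $w_t\in[0,1]^{\mathcal S}$, the choice $Y_t=-\nabla w_t$ gives
$$
\sum(d_{z_t}-v_{z_t})(w_t)\le\sum\nabla w_t+\iota. \tag{6}
$$
Over polynomially many steps, such a bound holds for all fixed functions in $[0,1]^{\mathcal S}$ at once if $\iota$ is replaced by $\widetilde O(S)$. This follows from a union bound over a grid whose mesh is the inverse of the number of steps.

**Lemma 10.** *Let $u\in[0,1]^{\mathcal S}$, $w=(1+u)^2/32$ and $z=(s,a)$. Then*
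$$
16(d_z-v_z)(w)\ge(1+u(s))\big(d_z(u)+v_z(u)/8\big).
$$

*Proof.* We have $16d_z(w)=(1+u(s))d_z(u)+v_z(u)/2$. Also $|\nabla w|\le|\nabla u|/8$, so $16v_z(w)\le v_z(u)/4$. Finally, $1+u(s)\le2$. ∎

Suppose $u$ solves (3). If $u(s)>0$ and $z$ is greedy, then $p(z)+\widehat P_zu\ge u(s)$. Hence
$$
16(d_z-v_z)\big((1+u)^2/32\big)\ge-(1+u(s))\big(p(z)+\mathrm{err}(z)\big). \tag{7}
$$
If $u(s)<1$, every action at $s$ has $p(z)+\widehat P_zu\le u(s)+1/T$. Lemma 10 applied to $1-u$ gives
$$
16(d_z-v_z)\big((2-u)^2/32\big)\ge(2-u(s))\big(p(z)-\mathrm{err}(z)-1/T\big). \tag{8}
$$

## Appendix B. Proof of Theorem 1

### B.1 The planner

Define
$$
\psi(\xi)=\xi-\xi^2,\qquad\chi(\xi)=\xi-2\xi^2,\qquad\eta=1/(8\iota),\qquad K=SA\iota .
$$
Write $\nu^\circ=(1-1/T)\nu+\mathbf 1/(SAT)$. Let
$$
\mathsf B(x,y)=\sum_z\Big(\frac{x(z)}{y(z)}-1-\log\frac{x(z)}{y(z)}\Big)
$$
be the Bregman divergence of the log-barrier.

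The planner works in phases $k=0,1,\dots$, with weights $\lambda_k=2^{1-k}K$. Rounds are indexed from 1 within each phase. A phase starts from $\tilde\mu_0=\mathbf 1$, $\Lambda_0=0$, $\Sigma_0=I$ and $\omega_1=0\in\mathbb R^{S+1}$. Round $t$ has three steps. Products, quotients and maxima of vectors in $\mathbb R^{\mathcal Z}$ are entrywise.

1. **Query.** Let $\nu_t$ minimize $\lambda_kf(\nu)+\mathsf B(\nu^\circ,\tilde\mu_{t-1})$ over $\mathcal C$, and put $\mu_t=\nu_t^\circ$. Query $z_t=(s_t,a_t)\sim\mu_t$ and receive $s_t'$. Put $\phi_t=(e_{s_t'}-e_{s_t},\nabla w_t)$ and $\xi_t=\langle\phi_t,\omega_t\rangle$.
2. **Dual step.** Put $\Sigma_t=\Sigma_{t-1}+4\phi_t\phi_t^\top$. Let $\omega_{t+1}$ be the projection of $\omega_t+(1-4\xi_t)\Sigma_t^{-1}\phi_t$ onto $[0,1/4]^{S+1}$ in the $\Sigma_t$-norm.
3. **Primal step.** Put $\Lambda_t=\max\{\Lambda_{t-1},1/\mu_t\}$ and $\beta_t=\mu_t(\Lambda_t-\Lambda_{t-1})$. Set $\tilde\mu_t=\mu_t/(1+g_t)$, where $g_t=\eta\psi(\xi_t)e_{z_t}-\beta_t/4$.

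The phase ends once $\Pi_t:=\sum_{i\le t}\chi(\xi_i)$ reaches $5K/\eta$. Note that $|\xi_t|\le1/2$, $\beta_t\in[0,1]^{\mathcal Z}$ and $g_t\ge-1/2$.

### B.2 The dual player

Fix $\omega\in[0,1/4]^{S+1}$. Since $\chi$ is quadratic,
$$
\chi(\langle\phi_t,\omega\rangle)-\chi(\xi_t)=(1-4\xi_t)\langle\phi_t,\omega-\omega_t\rangle-2\langle\phi_t,\omega-\omega_t\rangle^2 .
$$
Projection is nonexpansive, so twice this quantity is at most
$$
\|\omega_t-\omega\|_{\Sigma_{t-1}}^2-\|\omega_{t+1}-\omega\|_{\Sigma_t}^2+9\phi_t^\top\Sigma_t^{-1}\phi_t .
$$
Also $4\sum_{i\le t}\phi_i^\top\Sigma_i^{-1}\phi_i\le\log\det\Sigma_t\le(S+1)\log(1+12T)$. Summing gives
$$
\sum_{i\le t}\chi(\langle\phi_i,\omega\rangle)\le\Pi_t+S\iota. \tag{9}
$$
The choice $\omega=0$ shows that $\eta\Pi_t\ge-K$.

### B.3 The primal player

Let $\nu^*$ minimize $f$ on $\mathcal C\cap\Omega$. Put $\mu^*=(\nu^*)^\circ$ and $\varrho_i=\mu^*(z_i)/\mu_i(z_i)$. The three-point inequality for the query step gives
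$$
\lambda_k(f(\nu_i)-f^*)\le\mathsf B(\mu^*,\tilde\mu_{i-1})-\mathsf B(\mu^*,\mu_i).
$$
The primal step gives the identity
$$
\mathsf B(\mu^*,\tilde\mu_i)-\mathsf B(\mu^*,\mu_i)=\eta\varrho_i\psi(\xi_i)-\tfrac14\langle\mu^*,\Lambda_i-\Lambda_{i-1}\rangle-\sum_z\log(1+g_i(z)).
$$
We have $\log(1+y)\ge\psi(y)$ for $y\ge-1/2$, and $\psi(\xi_i)^2\le\frac94\xi_i^2$. Hence
$$
-\sum_z\log(1+g_i(z))\le-\eta\chi(\xi_i)+|\beta_i|/2 .
$$
Since $\beta_i=1-\Lambda_{i-1}/\Lambda_i$ and $1\le\Lambda_i\le SAT$, we have $\sum_i|\beta_i|\le SA(1+\log(SAT))$. Also $\mathsf B(\mu^*,\mathbf 1)\le SA\log(SAT)$. Summing over rounds,
$$
\lambda_k\sum_{i\le t}(f(\nu_i)-f^*)+\eta\Pi_t\le K-1+\eta\sum_{i\le t}\varrho_i\psi(\xi_i)-\tfrac14\langle\mu^*,\Lambda_t\rangle. \tag{10}
$$

It remains to bound the random sum. For a power of two $R\le2SAT$, put
$$
Y_i=\mathbf 1\{\langle\mu^*,\Lambda_i\rangle\le R\}\,\varrho_i\xi_i/R .
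$$
The indicator is predictable. When it equals 1, we have $\varrho_i\le R$, so $|Y_i|\le1/2$ and $R\psi(Y_i)\ge\varrho_i\psi(\xi_i)$.

The variable $\xi_i$ equals $\nabla u_i$ for a predictable function $u_i$ with values in $[0,1/2]$. Because $d_{\nu^*}=0$,
$$
\mathbb E_i[\varrho_i\xi_i]=d_{\mu^*}(u_i)\le1/T .
$$
Thus $\prod_i(1+Y_i)e^{-1/(TR)}$ is a nonnegative supermartingale. By Ville's inequality, with high probability $\sum_{i\le t}\psi(Y_i)\le\iota+1/R$ for all $t$, all $R$ and all phases.

Take the least $R\ge\langle\mu^*,\Lambda_t\rangle$. Since $\Lambda_i$ is nondecreasing and $\langle\mu^*,\Lambda_t\rangle\ge1$, we get
$$
\sum_{i\le t}\varrho_i\psi(\xi_i)\le2\iota\langle\mu^*,\Lambda_t\rangle+1 .
$$
Substituting in (10) yields
$$
\lambda_k\sum_{i\le t}(f(\nu_i)-f^*)+\eta\Pi_t\le K. \tag{11}
$$

### B.4 Combining the phases

By (11), phase $k$ contributes at most $2K/\lambda_k=2^k$ to $\sum(f(\nu_i)-f^*)$. A completed phase $k$ contributes at most $-4K/\lambda_k=-2^{k+1}$. The total is therefore at most 1, and convexity gives (a).

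Each term $f(\nu_i)-f^*$ is at least $-2$, so a completed phase has $2^k\le n$. There are thus $O(\log T)$ phases, each with $\Pi_t\le5K/\eta+1$. Summing (9) over them gives
$$
\sum_{t=1}^n\chi(\langle\phi_t,\omega\rangle)\le\widetilde O(SA)\qquad\text{for all }\omega\in[0,1/4]^{S+1}. \tag{12}
$$

For adapted $X_t\in[-1,1]$, apply Lemma 9 to $-\chi(X_t/8)$. Since $\chi(\xi)^2\le2\xi^2$ for $|\xi|\le1/8$,
$$
\tfrac18\sum(\mathbb E_tX_t-\mathbb E_tX_t^2)\le\sum\chi(X_t/8)+\lambda .
$$
For (b), take $X_t=\nabla u$ and condition before $z_t$ is drawn. Use (12) with $\omega=(u/8,0)$ and the grid argument of Appendix A. For (c), take $X_t=\nabla w_t$, condition after $z_t$ is drawn, and use $\omega=(0,1/8)$. ∎

## Appendix C. Proof of Theorem 2

**Step 1: leaving out one pair.** Fix a problem $\theta$, a selection $\sigma$ and a pair $z$. For $\alpha\in[0,1]$, let $u^{z,\alpha}$ solve (3) with the term $p(z)+\gamma\widehat P_zu$ replaced by the constant $\alpha$. This function depends neither on $\sigma_z$ nor on any batch of $z$. By contraction it is 1-Lipschitz in $\alpha$. It equals $u$ when $\alpha$ is the replaced term clipped to $[0,1]$.

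Let $\alpha$ range over a grid of mesh $1/(2T\iota)$, which is at most $1/\ell_j$ for every level. For a batch $c=(z,j,i)$ with empirical law $\widehat P_c$, define
$$
G_c(\theta,\sigma)=\frac{\ell_j}8\max_\alpha\Big(\big|(\widehat P_c-P_z)u^{z,\alpha}\big|-\tfrac18v_z(u^{z,\alpha})\Big)_+ .
$$
If a solve uses batch $c$, rounding $\alpha$ to the grid gives
$$
\mathrm{err}(z)\le(8G_c(\theta,\sigma)+3)/\ell_j. \tag{13}
$$
Apply the supermartingale of Lemma 9 to $\pm\nabla u^{z,\alpha}/8$, and sum over signs and grid points. This shows that the expectation of $e^{G_c}$ over batch $c$, with all other batches fixed, is at most polynomial.

**Step 2: quantiles.** Fix all batches. Let $q_c(\theta)$ be the largest $q$ with $\Pr_\sigma[G_c(\theta,\sigma)\ge q]\ge e^{-\iota}$. Then $\Pr_\sigma[G_c>q_c(\theta)]<e^{-\iota}$. Each solve draws $\sigma$ after its problem is chosen. So with high probability $G_c(\theta,\sigma)\le q_c(\theta)$ for every $c$ and every solve.

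For $Y\in\mathcal Y$, put $q_c^Y=\max_{\theta\in Y}q_c(\theta)$. By (13), it suffices to prove that with high probability
$$
\sum_cq_c^Y\le\widetilde O(SA)\qquad\text{for all }Y\in\mathcal Y. \tag{14}
$$

**Step 3: hiding a random set of batches.** Fix $Y$ and put $\bar G_c(\sigma)=\max_{\theta\in Y}G_c(\theta,\sigma)$. Since $|Y|$ is polynomial, the expectation of $e^{\bar G_c}$ over batch $c$ is at most $e^\iota$.

Let $I\subseteq\mathcal Z$ contain each pair independently with probability $1/(8\iota)$, and put $\tau=(I,\sigma_I)$. This object is used only in the analysis. Call $c=(z,j,i)$ *hidden* if $z\in I$ and $\sigma_z\ne i$. Define
$$
F_c(\tau)=\log\mathbb E_\sigma\big[e^{\bar G_c(\sigma)}\mid\tau\big]\ge0 .
$$

No selection consistent with $\tau$ uses a hidden batch. Therefore, once $\tau$ and the nonhidden batches are fixed, each hidden $F_c$ depends only on its own batch. These variables are then independent, and each has $\mathbb Ee^{F_c}\le e^\iota$. Let $C=\widetilde O(SA)$ be the number of batches. By Jensen's inequality,
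$$
\mathbb E_{\rm batches}\exp\Big(\mathbb E_\tau\sum_{c\text{ hidden}}F_c\Big)\le\mathbb E_\tau\,\mathbb E_{\rm batches}\prod_{c\text{ hidden}}e^{F_c}\le e^{C\iota}.
$$
Markov's inequality and a union bound show that, with probability at least $1-e^{-\iota}$, every $Y\in\mathcal Y$ satisfies
$$
\mathbb E_\tau\sum_{c\text{ hidden}}F_c\le C\iota+\log|\mathcal Y|+\iota. \tag{15}
$$

**Step 4: comparing with the quantiles.** Fix the batches and $c=(z,j,i)$. The event $\mathcal B=\{\sigma:\bar G_c(\sigma)\ge q_c^Y\}$ has probability at least $e^{-\iota}$. So the law of $\sigma$ conditioned on $\mathcal B$ has KL divergence at most $\iota$ from the uniform law.

Assign the pairs independently and uniformly to $8\iota$ groups. Each group is distributed as $I$. The divergence from a product measure is at least the sum of the divergences of the marginals on the groups. Hence the conditioned law of $\tau$ has divergence at most $1/8$ from its unconditioned law. By Pinsker's inequality, their total variation distance is at most $1/4$.

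The likelihood ratio of these two laws is $\Pr[\mathcal B\mid\tau]/\Pr[\mathcal B]$. It is therefore at least $1/2$ with probability at least $1/2$. On that event $F_c\ge q_c^Y-\iota-1$. Since $F_c\ge0$ always,
$$
\mathbb E_\tau F_c\ge(q_c^Y-\iota-1)/2 .
$$

Finally, $F_c$ does not depend on the $z$-coordinate of $\tau$. It is thus independent of the event that $c$ is hidden, which has probability $1/(16\iota)$. The left side of (15) is at least $\sum_c(q_c^Y-\iota-1)/(32\iota)$. This proves (14). ∎

## Appendix D. Proof of Theorem 3

**Step 1: deterministic facts.** A run plays $z$ at most $\ell_j$ times. It never plays a pair of price $-1$, because it moves only from states with $u>0$. Hence
$$
K_z\le\iota L\ell_j \tag{16}
$$
throughout each level. Every scout takes at least one step, so the algorithm ends after polynomially many steps and solves.

The last query of a level is made when $M_z\ge(\iota-1)2^j$. If $K_z<Q\ell_j$ held at that moment, then $p(z)=1$ and $u(s)=1$, and no query would be made. So every completed level has $K_z\ge Q\ell_j$.

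Each answer is a distinct observed transition, so $|y|\ge n$.

**Step 2: the answers are fresh.** Draw all batches in advance. When a transition is to be stored, read its next state from the corresponding entry. Draw all other transitions independently. No entry is used before it is collected, so this construction has the correct law.

The prices, solves, scouts and planner are functions of the model batches, the answers already served, the scout transitions and internal coins. They do not otherwise depend on the harvests. In the filtration generated by these variables, the next answer to $z$ has law $P_z$. Theorem 1 therefore applies, and this proves (a).

Let $M(z)$ be the total number of queries to $z$, and let $x$ be as in Theorem 1. By (5), $M(z)\le2x(z)+\iota$.

**Step 3: the planning errors are small in total.** The price and level of a pair take values in a fixed set of size $\widetilde O(1)$, and they change $\widetilde O(1)$ times. All problems solved thus lie along a sequence of $\widetilde O(SA)$ single-pair changes. There are $\exp(\widetilde O(SA))$ such sequences, so Theorem 2 applies. By (16), each level has at most $(\iota L+1)\ell_j$ scout visits and queries. Hence
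$$
\sum_{\rm scout\ steps}\mathrm{err}+\sum_{\rm queries}\mathrm{err}\le\widetilde O(SA). \tag{17}
$$

**Step 4: harvests keep up with scouts.** Given the actual history, a scout and its harvest have the same law. Fix $z$ and $j$. Apply (5) to the number of visits to $z$ in each run at level $j$, divided by $\ell_j$. If $K_z'$ counts the harvest visits in this level, then at all times
$$
K_z\le4K_z'+9\iota\ell_j,\qquad K_z'\le4K_z+9\iota\ell_j .
$$
A completed level has $K_z\ge10\iota\ell_j$, so $K_z'\ge6\ell_j=3\ell_{j+1}$. No restarts are therefore needed to complete batches after level 0.

The sizes $\ell_j$ of the levels entered by $z$ sum to at most $2M(z)+\iota$. Together with (16), this gives
$$
y(z)\le6\iota L\,(2M(z)+\iota)\le\kappa\,(x(z)+\iota). \tag{18}
$$
In particular, $|y|\le\kappa n+\widetilde O(SA)$.

**Step 5: comparing prices.** Write $p=p_+-p_-$ for the positive and negative parts of the price. Fix one level $j$ of one pair, and restrict all sums to it.

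Let $\bar p$ be the largest positive price at a scout visit, or 0 if there is none. Scouts make at most $(Q+1)\ell_j$ visits at positive prices. If $\bar p>2^{1-\iota}$, then $\ell_j/\iota$ earlier queries were made at price $\bar p/2$. Thus
$$
\sum_{\rm scout}p_+\le\frac L{16}\sum_{\rm queries}p_++(Q+1)\ell_j2^{1-\iota}.
$$

Let $\bar t$ be the largest value of $p_-$ at a query, or 0 if there is none. There are at most $\ell_j$ queries. If $\bar t>2^{1-\iota}$, then scouts made at least $(L-Q-1)\ell_j\ge L\ell_j/2$ visits at price $-\bar t/2$. Here we use that one run raises $K_z$ by at most $\ell_j$. Thus
$$
\sum_{\rm queries}p_-\le\frac4L\sum_{\rm scout}p_-+\ell_j2^{1-\iota}.
$$

Combine these two bounds and sum over all pairs and levels. The remainders contribute at most 1 per level, so
$$
\sum_{\rm scout}(2p_+-p_-)\le\frac L8\sum_{\rm queries}(p_+-2p_-)+\widetilde O(SA). \tag{19}
$$

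**Step 6: counting restarts.** At a query, $u<1$ everywhere and $(2-u(s))p\ge p_+-2p_-$. Sum (8) over the queries, and use Theorem 1(c) and (17). This gives
$$
\sum_{\rm queries}(p_+-2p_-)\le\widetilde O(SA). \tag{20}
$$

Let $E$ be the number of scouts that end at a state with $u=0$. Every scout starts at $u=1$. So the total change of $(1+u)^2/32$ along a scout is at most 0, and it equals $-3/32$ for these $E$ scouts. Sum (7) over scout steps, and use (6) and $(1+u(s))p\le2p_+-p_-$:
$$
\tfrac32E\le\sum_{\rm scout}(2p_+-p_-)+2\sum_{\rm scout}\mathrm{err}+16\iota .
$$
By (17), (19) and (20), $E\le\widetilde O(SA)$.

Every other scout adds $\ell_j$ to some counter $K_z$. By (16) there are $\widetilde O(SA)$ of them. Each scout has one harvest, and initialization uses $3\iota SA$ restarts. This proves (b).

**Step 7: the remainder.** Put $x'=x+\iota\mathbf 1$ and $q=2\kappa x'-y$. By (18), $q\ge\kappa x'\ge y$. Since $|x-n\bar\nu|\le2$, we have $|y+q-2\kappa n\bar\nu|\le\widetilde O(SA)$.

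The vector $x'$ is $\widetilde O(SA)$-balanced by Theorem 1(b). The transitions counted by $y$ form $\widetilde O(SA)$ paths, so $\sum\nabla u\le\widetilde O(SA)$ for every $u\in[0,1]^{\mathcal S}$. The uniform version of (6) then shows that $y$ is $\widetilde O(SA)$-balanced. Applying (2) with $\alpha=1/3$ to both vectors,
$$
d_q(u)\le\tfrac13\big(2\kappa v_{x'}(u)+v_y(u)\big)+\widetilde O(SA)\le v_q(u)+\widetilde O(SA).
$$
This proves (c). ∎

## Appendix E. Proof of Theorem 4

**The procedure.** Navigation keeps its own model batches, filled by its own transitions. Every pair starts empty. After $2\ell_0$ visits it enters level 0. After $2\ell_{j+1}=4\ell_j$ visits at level $j$ it enters level $j+1$.

For a goal $s^\star$ and a number $\widehat D$, set $p(z)=1$ if $z$ is empty or its state is $s^\star$. Otherwise set
$$
p(z)=4\iota/\ell_{j(z)}-1/\widehat D .
$$
An *attempt* solves this problem for $\widehat D=1,2,4,\dots$, up to $T$, and accepts the first solution with $u>0$ everywhere. It follows the greedy policy until it reaches $s^\star$ or some pair changes level. Attempts are repeated until the goal is reached. If no solution is accepted, the learner acts arbitrarily from then on.

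**Some $\widehat D\le8D$ is accepted.** Let $\tau(s)\le D$ be the minimal expected time to reach $s^\star$ from $s$. Put $V=1-\tau/(2D)$ and $U=V^2\in[1/4,1]$. For $s\ne s^\star$, a time-optimal pair $z$ has $d_z(V)=1/(2D)$. Therefore
$$
d_z(U)=2V(s)d_z(V)+v_z(V)\ge\frac1{2D}+\frac{v_z(U)}4 .
$$
Apply Lemma 9 to $-\nabla U/4$. With high probability, for all goals and all batches of these pairs,
$$
\widehat P_zU-U(s)\ge\frac1{2D}-\frac{4\iota}{\ell_j}.
$$
If $4D\le\widehat D\le8D$, it follows that $p(z)+\gamma\widehat P_zU\ge U(s)$. The same inequality is immediate at the goal and at empty pairs. By monotonicity of (3), $u\ge U>0$.

**Counting steps.** A problem is determined by the goal, $\widehat D$ and the levels. The levels change $\widetilde O(SA)$ times in total. For each possible order of these changes, collect the problems for all goals and all $\widehat D$ into one set. Theorem 2 applies to this family. Each level has at most $4\ell_j$ visits, so over all navigation steps at nonempty pairs,
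$$
\sum\big(\mathrm{err}(z)+4\iota/\ell_{j(z)}\big)\le\widetilde O(SA).
$$

At such a step, (7) with $w=(1+u)^2/32$ gives
$$
16(d_z-v_z)(w)\ge\frac1{8D}-2\big(\mathrm{err}(z)+4\iota/\ell_{j(z)}\big).
$$
There are at most $2\iota SA$ steps at empty pairs, and there the left side is at least $-2$.

The increments of $w$ telescope within each attempt. The first $k$ requests involve at most $k+\widetilde O(SA)$ attempts. By (6), the number of steps divided by $8D$ is at most $O(k)+\widetilde O(SA)$. ∎

**Weakly communicating MDPs.** Let $\mathcal S_0$ be the closed communicating class. Let $D$ now bound the time to reach any state of $\mathcal S_0$ from any state. In a preliminary stage, cap $\widehat D$ at $\sqrt{T/(SA)}$, and abandon a request when no solution is accepted. The proof above shows that $2S$ requests then cost $\widetilde O(\sqrt{SAT})$ steps. It also shows that no goal in $\mathcal S_0$ is abandoned when $T\ge64D^2SA$.

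Request every state, in two passes. The first pass ends inside $\mathcal S_0$, so the second reaches exactly the states of $\mathcal S_0$. Then run Algorithm 2 on $\mathcal S_0$. For $T<64D^2SA$ use the trivial bound $2T$. This gives $\widetilde O(\sqrt{HSAT}+D^2SA)$ in the main bound and in part (i) of Theorem 5, still without prior knowledge.

## Appendix F. Proof of Theorem 8

**Hard family.** There are states $x_i,y_i$ for $1\le i\le\lfloor S/2\rfloor$. The $x_i$ form a balanced binary tree, and the learner starts at its root. Put
$$
\alpha=4/D,\qquad M=\lfloor S/2\rfloor(A-4),\qquad\epsilon=\min\Big\{\zeta,\tfrac1{12}\sqrt{M/(\alpha T)}\Big\},\qquad b=\frac{1+\epsilon}{2+\epsilon}.
$$
Note that $M\ge\max\{12,SA/6\}$. The actions are as follows.

- Every state has a *pause* action. It stays in place, with reward 0 and constraint signal $b+\zeta$.
- At $x_i$, three actions move along the tree, staying in place if the neighbor does not exist. The other $A-4$ actions are *trials*. A trial moves to $y_i$ with probability $\alpha$ and otherwise stays.
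- At $y_i$, every action except pause returns to $x_i$ with probability $\alpha$ and otherwise stays.

All actions except pause have reward 1. Their constraint signal is 0 at $x_i$ and 1 at $y_i$. In instance $k\in\{1,\dots,M\}$, trial $k$ succeeds with probability $\alpha(1+\epsilon)$ instead. Instance 0 has no special trial.

The diameter is at most $2/\alpha+2\log_2S\le D$. In instance $k\ge1$, repeating trial $k$ has reward 1 and constraint value exactly $b$. So $\rho^*=1$, and $\mathrm{Reg}$ is the number of pauses.

**Cost of missing the special trial.** Put $h(x_i)=0$ and $h(y_i)=1/(\alpha(2+\epsilon))$. In instance $k$, the quantity $c_1(z)+d_z(h)-b$ equals $\zeta$ for a pause. It equals 0 for trial $k$ and for the other actions at each $y_i$. It is at most $-\epsilon/3$ for all remaining actions. In particular, the Slater margin is exactly $\zeta$.

Let $X$ and $Y$ count the steps other than pauses at the $x$-states and $y$-states. Let $N_k$ count the uses of trial $k$. Summing along the trajectory, and using that $h\ge0$ vanishes at the start, gives
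$$
\mathbb E_k\mathrm{Viol}+\zeta\,\mathbb E_k\mathrm{Reg}\ge\frac\epsilon3\,\mathbb E_k(X-N_k).
$$
Exits from $y$-states never outnumber entrances, so $\mathbb E_kY\le2\mathbb E_kX$. Hence $3\mathbb E_kX+\mathbb E_k\mathrm{Reg}\ge T$. Since $\epsilon\le\zeta$,
$$
\mathbb E_k\mathrm{Viol}+2\zeta\,\mathbb E_k\mathrm{Reg}\ge\frac{\epsilon T}9-\frac\epsilon3\,\mathbb E_kN_k. \tag{21}
$$

**Change of measure.** Choose $k$ with $\mathbb E_0N_k\le T/M$. The divergence between the two laws of trial $k$ is at most $2\alpha\epsilon^2$. The chain rule and Pinsker's inequality give
$$
\mathbb E_kN_k\le T/M+T\epsilon\sqrt{\alpha T/M}\le T/6 .
$$
The right side of (21) is therefore at least $\epsilon T/18\ge c\min\{\zeta T,\sqrt{DSAT}\}$. ∎
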